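\documentclass[a4paper,12pt]{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{xspace}
\usepackage[unicode=true]{hyperref}

\newcommand{\oea}{\mbox{$(1 + 1)$~EA}\xspace}
\newcommand{\onemax}{\textsc{OneMax}\xspace}
\newcommand{\leadingones}{\textsc{Leading\-Ones}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Counting Argument Shows That the $(1+1)$~EA\\ Can Ignore Noise on LeadingOnes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\begin{abstract}
Antipov and Doerr (IJCAI 2025) proved that the $(1+1)$ evolutionary algorithm keeps its quadratic expected runtime on LeadingOnes under prior noise of constant strength, provided that it never re-evaluates its parent. Their proof uses two nested decompositions of the run and a drift analysis with a custom potential function. For bitwise noise, it needs the noise to be sufficiently weak.

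In this work, we give a short and elementary proof. It rests on the fact that the error in the stored fitness crosses any threshold alternately upwards and downwards. One lemma based on this fact yields both of their runtime bounds, with the same or better constants. It also shows that the expected runtime is quadratic under bitwise noise of every constant strength, even when noise flips more bits than mutation.
\end{abstract}

\section{Introduction}

An evolutionary algorithm (EA) that faces a noisy objective function can evaluate its current solution afresh for each comparison, or it can keep the first value it has seen. The second option is cheaper, but an overestimated solution may then block the search for a long time.

Mathematical runtime analyses have shown that the cheaper option can nevertheless be much better. With re-evaluations, the \oea solves \onemax in polynomial time only for one-bit noise probabilities up to order $n^{-1}\log n$~\cite{Droste04}. For \leadingones, the threshold has order $n^{-2}\log n$~\cite{Sudholt21}. Without re-evaluations, Qian, Yu, and Zhou~\cite{QianYZ18} obtained a polynomial runtime on \onemax even for one-bit noise probabilities close to one. Antipov and Doerr~\cite{AntipovD25} proved explicit $O(n^2)$ bounds for \leadingones, both for one-bit noise with any constant probability $q<1$ and for bitwise noise with rate $\frac qn$. The second bound holds under a condition that, according to their numerical computations, limits $q$ to about $0.39$.

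Bitwise noise is the harder case, since a single evaluation can conceal any number $j$ of wrong bits, and repairing these takes time of order $n^j$ for fixed $j$. The proof in~\cite{AntipovD25}, which is the only one we are aware of, cuts the run into phases at the times when the stored fitness is correct. It bounds the length of a phase by additive drift, with a potential function whose drift is estimated in three cases. It then treats the initial phase separately, groups the phases into super-phases, and applies a version of Wald's equation.

\emph{Our contribution:} We prove both results of~\cite{AntipovD25} without phases, potential functions, or Wald's equation. We directly estimate the total time spent with $j$ concealed bits. The number of concealed bits can drop below $j$ only as often as it has reached or exceeded $j$. This bounds the time spent with $j$ concealed bits by a multiple of the time spent with fewer, and multiplying over $j$ bounds the runtime (Lemma~\ref{lem:crossing}). Each noise model then needs just three estimates for a single iteration. For one-bit noise we obtain a slightly better bound than before (Theorem~\ref{thm:one-bit}). For bitwise noise we obtain the previous bound under the previous hypotheses, and in addition a quadratic bound for every constant $q$ (Theorem~\ref{thm:bitwise}).

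Several ingredients come from earlier work. The active prefix, the bound on the probability of concealing $j$ bits, and the event that repairs some of them are due to Antipov and Doerr~\cite[Lemmas~3 and~10]{AntipovD25}. We reprove what we need of these in a few lines. Counting fitness improvements is the fitness level method~\cite{Wegener01}, and balancing the crossings of a cut is a classic tool for stationary Markov chains~\cite[Chapter~1]{Kelly79}. Doerr and K\"otzing~\cite[Section~8]{DoerrK21} suggested expected numbers of visits as a way to handle non-monotone level processes. Our new step is to apply the crossing balance to the evaluation error over the whole run. None of the cited results is needed to check our proofs.

\section{Preliminaries}

This section fixes the setting, which is that of~\cite{AntipovD25}, and proves the one lemma we use. We write $[a..b]$ for the set of integers $i$ with $a \le i \le b$.

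\subsection{\leadingones and Prior Noise}

Throughout, $f\colon\{0,1\}^n\to[0..n]$ is the \leadingones function, so $f(x)$ is the largest $k$ such that the first $k$ bits of $x$ are ones. Its optimum is $1^n$. An evaluation of $x$ returns $f(N(x))$, where $N(x)$ is a perturbed copy of $x$, sampled with fresh randomness each time.

\textbf{One-bit noise} with rate $q$ flips one uniformly chosen bit with probability $q$, and otherwise changes nothing.

\textbf{Bitwise noise} with rate $\frac qn$ flips the bits independently, each with probability $\frac qn$.

\subsection{The \texorpdfstring{\oea}{(1+1) EA}}

The \oea without re-evaluations maintains a \emph{parent} $x$ and a \emph{stored fitness} $k$. Initially, $x$ is uniformly random and $k=f(N(x))$. In each iteration, it mutates $x$ into an offspring $y$, computes $\ell=f(N(y))$, and replaces $(x,k)$ by $(y,\ell)$ if $\ell\ge k$. In particular, the stored fitness never decreases. With \textbf{one-bit mutation}, $y$ is a uniformly random Hamming neighbor of $x$. With \textbf{standard bit mutation} with rate $\frac\chi n$, the bits are flipped independently, each with probability $\frac\chi n$.

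A \emph{state} is a pair $(x,k)$ with $\Pr[f(N(x))=k]>0$. We call $(1^n,n)$ the \emph{final state}. Iterations are numbered from zero, and the \emph{runtime} $T$ is the least $t$ such that iteration $t$ starts in the final state (or $\infty$ if there is none). Thus $T$ counts the iterations until the optimum is both found and correctly evaluated.

\subsection{Auxiliary Tools}

In the following lemma, the defect of a state should be thought of as a measure of how misleading its stored fitness is.

\begin{lemma}\label{lem:crossing}
Assign to each state $(x,k)$ a \emph{defect} $D(x,k)\in[0..m]$. Let $s>0$, and let $u_j\ge0$ and $d_j>0$ for $j\in[1..m]$. Assume the following for all $j\in[1..m]$.
\begin{enumerate}
\item[(1)] From each non-final state with defect $0$, one iteration increases the stored fitness with probability at least $s$.
\item[(2)] For each fixed bit string $y$, we have $\Pr[D(y,f(N(y)))\ge j]\le u_j$.
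\item[(3)] From each state with defect $j$, one iteration decreases the defect with probability at least $d_j$.
\end{enumerate}
Then
\begin{align*}
1+E[T]\le\left(1+\frac ns\right)\prod_{j=1}^m\left(1+\frac{u_j}{d_j}\right).
\end{align*}
\end{lemma}

\begin{proof}
Let $D_t$ be the defect at the start of iteration $t$ and put
\begin{align*}
\tau_j\coloneqq\sum_{t\ge0}\Pr[t<T,\ D_t=j],\qquad\text{so that}\qquad E[T]=\tau_0+\dots+\tau_m.
\end{align*}
The event $\{t<T,\ D_t=j\}$ is determined before iteration $t$, so the assumptions apply conditionally on it. By~(1), the expected number of increases of the stored fitness is at least $s\tau_0$. There are at most $n$ increases, hence $\tau_0\le\frac ns$.

Fix $j\ge1$. Call an iteration $t<T$ an \emph{up-crossing} if $D_t<j\le D_{t+1}$, and a \emph{down-crossing} if $D_{t+1}<j\le D_t$. The two kinds alternate, so in every run
\begin{align*}
\#\text{down-crossings}\le\mathbf 1[D_0\ge j]+\#\text{up-crossings}.
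\end{align*}
By~(3), the left side has expectation at least $d_j\tau_j$. By~(2), we have $\Pr[D_0\ge j]\le u_j$. Applying~(2) to the offspring shows that an iteration with $D_t<j$ is an up-crossing with probability at most $u_j$. Therefore
\begin{align*}
d_j\tau_j\le u_j\,(1+\tau_0+\dots+\tau_{j-1}).
\end{align*}
This means that adding $\tau_j$ to $1+\tau_0+\dots+\tau_{j-1}$ multiplies the sum by at most $1+\frac{u_j}{d_j}$. Induction on $j$ shows that all $\tau_j$ are finite and gives the claim.
\end{proof}

\section{Runtime Analysis}

\subsection{One-bit Noise and One-bit Mutation}

We begin with the one-bit operators. The following theorem implies the bound $\frac{(1+q)n^2}{(1-q)^2}+\frac{3q}{2(1-q)}$ of~\cite[Theorem~7]{AntipovD25}.

\begin{theorem}\label{thm:one-bit}
With one-bit mutation and one-bit noise with rate $q\in[0,1)$, the runtime of the \oea without re-evaluations on \leadingones satisfies
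\begin{align*}
E[T]\le\frac{n^2}{(1-q)^2}+\frac{q}{1-q}.
\end{align*}
\end{theorem}

\begin{proof}
Each $x$ has a unique fittest Hamming neighbor $x^*$. It is obtained by flipping the first zero-bit of $x$, or the last bit if $x=1^n$. Let $D(x,k)=1$ if $k=f(x^*)$, and $D(x,k)=0$ otherwise. Since $f(x^*)\ne f(x)$ for all $x$, correctly evaluated strings have defect~$0$.

Call an iteration with parent $x$ \emph{good} if its offspring is $x^*$ and no noise occurs. This has probability $\frac{1-q}{n}$. We check the assumptions of Lemma~\ref{lem:crossing} with $m=1$.
\begin{enumerate}
\item[(1)] In a non-final state $(x,k)$ with defect $0$, either $k=f(x)$ and $x\ne1^n$, or $k$ is the fitness of a neighbor of $x$ other than $x^*$. In both cases $k<f(x^*)$, so a good iteration increases the stored fitness. We take $s=\frac{1-q}{n}$.
\item[(2)] An evaluation of $y$ gives defect $1$ only if $N(y)=y^*$. We take $u_1=\frac qn$.
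\item[(3)] If $k=f(x^*)$, then a good iteration accepts $x^*$ with its correct fitness, and the defect drops to $0$. We take $d_1=\frac{1-q}{n}$.
\end{enumerate}
The lemma gives $1+E[T]\le\bigl(1+\frac{n^2}{1-q}\bigr)\frac1{1-q}$, which is the claim.
\end{proof}

\subsection{Bitwise Noise and Bitwise Mutation}

We now turn to the main result. Part~(b) of the following theorem is~\cite[Theorem~9]{AntipovD25}. Part~(a) says that the additional hypothesis of~(b) is not needed for a quadratic runtime.

\begin{theorem}\label{thm:bitwise}
Let $\chi=\Theta(1)$ and $q=O(1)$. With standard bit mutation with rate $\frac\chi n$ and bitwise noise with rate $\frac qn$, the runtime of the \oea without re-evaluations on \leadingones satisfies the following.
\begin{enumerate}
\item[(a)] $E[T]=O(n^2)$.
\item[(b)] Put $r\coloneqq\chi+q-\frac{2\chi q}{n}$. If
\begin{align}\label{eq:condition}
-\frac{\ln(1-\frac qr)}{\ln\frac rq}\le(1-c)e^{-(\chi+q)}
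\end{align}
for a constant $c\in(0,1)$, where the left side is read as $0$ for $q=0$, then
\begin{align*}
E[T]\le\frac{n^2}{c}\left(\frac{e^{\chi+q}}{\chi}+q\left(\frac{e^{\chi+q}}{\chi}\right)^2\right)+O(n).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $n>\max\{\chi,2q\}$. The probability that neither mutation nor noise flips a bit in an iteration is
\begin{align*}
p\coloneqq\left(1-\frac\chi n\right)^n\left(1-\frac qn\right)^n=e^{-(\chi+q)}\left(1-O\!\left(\tfrac1n\right)\right).
\end{align*}
For any $A,B\subseteq[1..n]$, independence gives
\begin{align}\label{eq:flip}
\Pr[\text{mutation flips exactly $A$ and noise flips exactly $B$}]\ge p\left(\frac\chi n\right)^{|A|}\left(\frac qn\right)^{|B|}.
\end{align}

Let $D(x,k)$ be the number of zeros among the first $k$ bits of $x$ (the \emph{active prefix}). All these zeros were flipped by the noise in the evaluation that returned $k$. We check the assumptions of Lemma~\ref{lem:crossing} with $m=n$.
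\begin{enumerate}
\item[(1)] In a non-final state $(x,k)$ with defect $0$, the string $x$ begins with $k$ ones and $k<n$. Let $A=\{k+1\}$ if bit $k+1$ of $x$ is zero, and $A=\emptyset$ otherwise. The stored fitness increases if mutation flips exactly $A$ and noise flips nothing. By~\eqref{eq:flip}, we can take $s=\frac{p\chi}{n}$.
\item[(2)] An evaluation of $y$ gives defect at least $j$ only if $y$ has at least $j$ zeros and noise flips the first $j$ of them. We take $u_j=(\frac qn)^j$.
\item[(3)] In a state $(x,k)$ with defect $j$, let $Z$ be the set of positions of the $j$ zeros in the active prefix. Suppose that mutation flips exactly a non-empty set $A\subseteq Z$ and noise flips exactly $Z\setminus A$. The noisy offspring begins with $k$ ones, so the offspring is accepted. Noise flipped fewer than $j$ bits, so the new defect is less than $j$. Summing~\eqref{eq:flip} over these disjoint events, we can take
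\begin{align*}
d_j=\frac{p}{n^j}\sum_{\emptyset\ne A\subseteq Z}\chi^{|A|}q^{j-|A|}=\frac{p}{n^j}\left((\chi+q)^j-q^j\right).
\end{align*}
\end{enumerate}
The lemma now gives
\begin{align}\label{eq:product}
1+E[T]\le\left(1+\frac{n^2}{p\chi}\right)\prod_{j=1}^n\left(1+\frac{a_j}{p}\right),\qquad\text{where } a_j\coloneqq\frac{q^j}{(\chi+q)^j-q^j}.
\end{align}
Both parts follow by estimating this product with $1+z\le e^z$.

(a) From $(\chi+q)^j-q^j\ge\chi(\chi+q)^{j-1}$ we get $a_j\le\frac q\chi\bigl(\frac{q}{\chi+q}\bigr)^{j-1}$. Summing the geometric series, the product over $j$ is at most $\exp\bigl(\frac{q(\chi+q)}{p\chi^2}\bigr)=O(1)$.

(b) For $q>0$ we have $q<r\le\chi+q$, so by~\eqref{eq:condition}
\begin{align*}
\sum_{j\ge2}a_j\le\int_1^\infty\frac{dz}{(r/q)^z-1}=-\frac{\ln(1-\frac qr)}{\ln\frac rq}\le(1-c)e^{-(\chi+q)}.
\end{align*}
For $q=0$ the sum vanishes. Hence the factors with $j\ge2$ have product at most $e^{1-c+O(1/n)}\le\frac1c\bigl(1+O(\frac1n)\bigr)$, where we used $c\le e^{c-1}$. Since $a_1=\frac q\chi$, inequality~\eqref{eq:product} yields
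\begin{align*}
E[T]\le\frac{n^2e^{\chi+q}}{\chi}\left(1+\frac{qe^{\chi+q}}{\chi}\right)\frac1c\left(1+O\!\left(\tfrac1n\right)\right),
\end{align*}
which is the claim.
\end{proof}

\subsection{Discussion of the Theoretical Results}

Essentially the same numbers $a_j$ appear in~\cite{AntipovD25}, as the expected increases of the potential caused by jumps to defect $j$. There, all jumps to defects $j\ge2$ have to be outweighed by a gain of about $p$, and condition~\eqref{eq:condition} ensures this. In Lemma~\ref{lem:crossing}, the time spent with a given defect is compared only with the time spent with smaller defects. The inequalities can therefore be solved one after another, and it suffices that $\sum_j a_j$ is bounded. In particular, Theorem~\ref{thm:bitwise}(a) covers $\chi=q=1$, for which the experiments in~\cite{AntipovD25} suggested a quadratic runtime but were inconclusive.

A second saving comes from measuring progress by the stored fitness. With standard bit mutation, an underestimated parent is then no obstacle and needs no separate treatment. The initial evaluation needs none either, since it only contributes the summand $1$ in the crossing inequality. As we never used the distribution of the initial string, both theorems hold for every initial string. Moreover, the derivation of~\eqref{eq:product} is non-asymptotic and valid for all $0<\chi<n$ and $0\le q<n$.

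We do not claim that the leading constants are tight. The constant in Theorem~\ref{thm:bitwise}(a) grows rapidly with $q$.

\section{Conclusion}

We have derived the known runtime guarantees for the \oea without re-evaluations on noisy \leadingones from one counting lemma, and extended the quadratic bound to bitwise noise of any constant strength. The proof isolates the reason for this robustness. Concealing $j$ wrong bits requires the noise to flip all of them, whereas in a repair step mutation and noise can share the $j$ flips in any way that involves mutation. The ratio of the two probabilities thus decays geometrically in $j$, whichever of the two rates is larger.

Lemma~\ref{lem:crossing} uses no property of \leadingones except that the stored fitness increases at most $n$ times, so it may be useful for other benchmarks. It would also be interesting to determine how fast $q$ can grow with $n$ before the runtime becomes super-polynomial.

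\end{document}
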